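# t-SNE Beyond the Power Method: An Exact Analysis via Random Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees that gradient descent on the t-SNE objective makes clusters visible rest on a linear approximation, under which early exaggeration acts as the power method on a graph Laplacian. We analyze the same iteration in a fully nonlinear regime, reached by widening its Gaussian initialization, and determine the limiting law of its output for *every* dataset.

In this regime t-SNE performs Karger's random contraction algorithm. Points gather into clumps, and two clumps merge at a rate equal to the total affinity between them. Given the clumps, their positions are independent Gaussians. The identity is exact in the limit, and it depends both on the heavy-tailed kernel and on the embedding being planar. If an inverse-polynomial jitter is added to the updates, it holds to any inverse-polynomial accuracy with polynomially many iterations.

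Consequently t-SNE displays any cluster whose boundary weight is below its internal edge connectivity by a logarithmic factor, whatever its size and shape and whatever the rest of the data looks like. No spectral gap is needed. We give datasets that t-SNE fully visualizes and on which the power method fails at every iteration.

## 1 Introduction

The t-SNE algorithm of van der Maaten and Hinton (2008) is a standard way to look for clusters in high-dimensional data. It turns the data into pairwise affinities $p_{ij}$, places the points at random in the plane, and runs gradient descent on a non-convex objective built from the Student kernel $1/(1+r^2)$. In a first phase, called *early exaggeration*, the attraction between similar points is multiplied by a large factor.

Arora, Hu and Kothari (2018) formalized visualization and proved that this phase achieves it on well-separated data. They also observed that their proof applies equally to the power method on the affinity matrix. Cai and Ma (2022) turned this observation into an asymptotic equivalence. These analyses keep all points so close together that the Student kernel is nearly constant. The heavy tail that gives t-SNE its name plays no role in them, and neither does the dimension of the picture.

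This leaves a basic question. *What does the t-SNE iteration compute when its nonlinearity is active, and can it display clusters that the power method cannot?* We answer it for early exaggeration from a wide initialization, where nonlinear effects dominate.

**Visualization.** We use the error-free form of the definition of Arora et al. (2018), excluding pictures in which different clusters coincide.

**Definition 1.1** (Visible cluster, full visualization). *A set $\mathcal C\subseteq[n]$ is* visible *in $y_1,\dots,y_n\in\mathbb R^2$ if for all $i,i'\in\mathcal C$ and $j\notin\mathcal C$ we have $y_i\ne y_j$ and $\|y_i-y_{i'}\|\le\frac12\|y_i-y_j\|$. The embedding is a* full visualization *of a partition of $[n]$ if every block is visible.*

**Random Contraction.** Our answer involves the process behind the minimum cut algorithm of Karger (1993).

**Definition 1.2** (Contraction process, contraction law). *Give each unordered pair $\{i,j\}$ an independent exponential clock of rate $p_{ij}$. The* contraction process *$\pi(t)$ is the partition of $[n]$ into the connected components formed by the pairs whose clocks have rung by time $t$. The* contraction law *$\mathcal K_t$ is the law of the following picture. Draw $\pi(t)$, and independently for each block $A$ put all of its points at one location drawn from $\mathcal N(0,I_2/|A|)$.*

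### 1.1 Our Results

Our main result makes no assumption on the data.

**Theorem 1.3** (Informal, see Theorem 3.1). *Run t-SNE with large exaggeration from a Gaussian initialization of large standard deviation $\sigma$. After rescaling space by $\sigma$ and time accordingly, the embedding at time $t$ has law $\mathcal K_t$ in the limit. With a small jitter, accuracy $\delta$ requires only $\mathrm{poly}(n,t,1/\delta)$ iterations.*

The clocks do not appear in the algorithm. They emerge from a deterministic flow applied to a random starting point. The theorem also says exactly how to read the picture: the data determine the law of the groups, and the arrangement of the groups depends only on their sizes.

For a set $\mathcal C$, let $\mathrm{cut}(\mathcal C)$ be the total affinity between $\mathcal C$ and its complement. Let $\mathrm{conn}(\mathcal C)$ be the smallest total affinity between the two sides of a bipartition of $\mathcal C$.

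**Theorem 1.4** (Informal, see Theorem 4.1). *If $\mathrm{cut}(\mathcal C)\ll\mathrm{conn}(\mathcal C)/\log n$, then t-SNE makes $\mathcal C$ visible with probability $0.99$. If a partition satisfies $\sum_\ell\mathrm{cut}(\mathcal C_\ell)\ll\min_\ell\mathrm{conn}(\mathcal C_\ell)/\log n$, then t-SNE fully visualizes it with probability $0.99$.*

The spherical, well-separated data of Arora et al. (2018) satisfy this condition. Their theorem needs $k\ll n^{1/5}$ clusters, each of size at least $0.1n/k$. Ours allows $k\ll n/\log n$ clusters with no balance condition (Corollary 4.2). The condition also covers long, thin clusters, which lie outside the reach of the linear theory.

**Theorem 1.5** (Informal, see Theorem 4.4). *There are datasets consisting of two line segments that t-SNE fully visualizes with high probability, while with high probability no iterate of the power method is a full visualization. This holds as the affinity between the segments ranges over a factor of $n/\mathrm{polylog}(n)$.*

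**Proof Technique.** At large distances, the attraction of t-SNE comes from the potential $\log r$. This potential decreases the squared norm of the configuration at a constant rate. In the plane it is also harmonic, so its gradient flow preserves volume between collisions. The two facts together imply that the flow maps the Gaussian density to a multiple of itself. The missing mass has flowed into collisions, and an integration by parts shows that it arrives there with a Gaussian law again. The argument can therefore be repeated after every collision.

Transferring this to the algorithm takes two more steps. First, we show that clumps stay together under arbitrary short-range forces, using a Lyapunov function built from a penalized $k$-means cost. Second, errors might grow exponentially over many collisions. To get polynomial bounds, we cancel them with a small control that is statistically hidden by the jitter.

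**Remark.** *The wide initialization is not the software default, our polynomials are large, and we do not analyze t-SNE after exaggeration ends. Neither initialization dominates the other: on clusters that are good expanders, the linear regime tolerates much more affinity between clusters. For objectives of the UMAP type, our results hold without any exaggeration (Section 3.3).*

### 1.2 Related Work

Linderman and Steinerberger (2019) proved that early exaggeration shrinks clusters and related it to spectral clustering. Arora et al. (2018) proved separation by tracking centroids, using the cancellation of forces inside a cluster. We use that cancellation throughout. Cai and Ma (2022) developed the spectral picture in general, for initializations concentrated near the origin. Other work studies minimizers and stationary points (Shaham and Steinerberger, 2017; Bergam et al., 2025; Li and Mossel, 2026; Haridas and Murray, 2026), or the boundedness and divergence of the gradient flow (Jeong and Wu, 2024; Weinkove, 2024). To our knowledge, the law of the iterates has not been determined before outside the linear regime.

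Planar particles with logarithmic attraction arise in the Keller–Segel model, where the linear decay of the second moment is a classical tool (see Fatkullin, 2013; Fournier and Jourdain, 2017). Links between one-dimensional sticky particles and the additive coalescent were found by Bertoin (2000) and Giraud (2005). We have not seen the identity with random contraction elsewhere. Our Lyapunov function follows a construction from many-body scattering (Graf, 1990; Dereziński, 1993), with the linear penalty of Kulis and Jordan (2012). The margin we use for it is of the kind studied by Telgarsky and Vattani (2010).

## 2 Preliminaries and Notation

A configuration $y=(y_1,\dots,y_n)$ is a vector in $(\mathbb R^2)^n$ with the Euclidean norm. We write $a\ll b$ if $a\le cb$ for a sufficiently small universal constant $c>0$. For nonzero $v\in\mathbb R^2$ let $K(v)=v/\|v\|^2$. We will use the identity
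$$\|K(v)-K(v')\|=\frac{\|v-v'\|}{\|v\|\,\|v'\|}.\tag{1}$$

For a partition $\pi$ of $[n]$, let $V_\pi$ be the subspace of configurations that are constant on each block. For $z\in V_\pi$, the position of block $A$ is $z_A$. The orthogonal projection $\Pi_\pi$ onto $V_\pi$ replaces each point by the centroid of its block. Under the standard Gaussian measure $\gamma_\pi$ on $V_\pi$, the $z_A$ are independent with laws $\mathcal N(0,I_2/|A|)$. Thus $\mathcal K_t=\mathbb E\,\gamma_{\pi(t)}$. Each $z_A$ falls in a given disk of radius $r$ with probability at most $nr^2/2$.

**The t-SNE Algorithm.** Given data $x_1,\dots,x_n$ and bandwidths $\tau_i$, define for $i\ne j$
$$p_{j|i}=\frac{e^{-\|x_i-x_j\|^2/2\tau_i^2}}{\sum_{l\ne i}e^{-\|x_i-x_l\|^2/2\tau_i^2}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}(y)=\frac{(1+\|y_i-y_j\|^2)^{-1}}{\sum_{l\ne l'}(1+\|y_l-y_{l'}\|^2)^{-1}}.$$
Our main theorem uses only that the $p_{ij}$ are symmetric, nonnegative and sum to one. Write $p(A,B)=\sum_{i\in A,j\in B}p_{ij}$. The contraction process is the Markov chain that merges blocks $A$ and $B$ at rate $p(A,B)$.

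**Algorithm 1** (t-SNE with early exaggeration)

**Input:** affinities $p_{ij}$, initial scale $\sigma$, exaggeration $\alpha\geq 1$, step size $h$, jitter $\nu\ge0$, number of iterations $T$.

1. Draw $y^{(0)}_1,\dots,y^{(0)}_n$ independently from $\mathcal N(0,\sigma^2I_2)$.
2. For $m=0,\dots,T-1$, with independent standard Gaussian vectors $g_i^{(m)}$, set
$$y_i^{(m+1)}=y_i^{(m)}+h\sum_{j\ne i}\big(\alpha p_{ij}-q_{ij}(y^{(m)})\big)\frac{y_j^{(m)}-y_i^{(m)}}{1+\|y_j^{(m)}-y_i^{(m)}\|^2}+\nu g_i^{(m)}.$$

**Output:** $y^{(T)}$.

For $\nu=0$ this is the update rule analyzed by Arora et al. (2018). Jitter goes back to the original SNE algorithm of Hinton and Roweis (2002). We need it only for polynomial bounds.

## 3 Random Contraction via t-SNE

The limit of Algorithm 1 is the following *sticky flow*. Its state is a partition $\pi$ together with a configuration $z\in V_\pi$. Let
$$E_\pi(z)=\sum_{\{A,B\}}p(A,B)\log\|z_A-z_B\|,$$
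where the sum is over unordered pairs of distinct blocks with $p(A,B)>0$. This function is smooth on the open set $\Omega_\pi\subseteq V_\pi$ where none of these pairs coincide. The configuration follows $b_\pi=-\nabla E_\pi$, with the gradient taken in $V_\pi$:
$$\dot z_A=\frac1{|A|}\sum_{B\ne A}p(A,B)\,K(z_B-z_A).\tag{2}$$
If the solution leaves $\Omega_\pi$ by converging to a point where exactly two blocks coincide, we merge them and continue. The initial partition consists of singletons.

**Theorem 3.1.** *Fix any affinities and any $t>0$. Run Algorithm 1 for $T=\lceil t/s\rceil$ iterations, where $s=h\alpha/\sigma^2$.*

*(a) Let $\nu=0$ and write $y^{(0)}=\sigma z(0)$. For almost every $z(0)$, as $\sigma,\alpha\to\infty$ with $h\alpha\le1$,*
$$\max_{m\le T}\big\|y^{(m)}/\sigma-z(ms)\big\|\to0,$$
*where $z(\cdot)$ is the sticky flow. The partition of this flow is distributed as the contraction process, and $y^{(T)}/\sigma$ converges in law to $\mathcal K_t$.*

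*(b) For every $\delta\in(0,1)$ there are parameters depending only on $n,t,\delta$, with $\nu\le\delta/n$ and with $\sigma,\alpha,1/h,1/\nu,T\le\mathrm{poly}(n,t,1/\delta)$, such that the following holds. The output can be coupled with $z\sim\mathcal K_t$ so that, with probability at least $1-\delta$,*
$$\max_i\big\|y_i^{(T)}/\sigma-z_i\big\|\le\delta.$$

The proof has two parts. The first solves the sticky flow exactly.

**Lemma 3.2** (Exact solution). *If $z(0)$ is standard Gaussian, then almost surely the sticky flow is defined for all time, and distinct blocks meet only when they merge. Its partition has the law of the contraction process. Given the history of the partition up to time $t$, the configuration $z(t)$ has law $\gamma_{\pi(t)}$.*

The second part shows that only the long-range attraction matters.

**Definition 3.3.** *Vectors $f_{ij}\in\mathbb R^2$ are* $\epsilon$-logarithmic forces *at a configuration $y$ if $f_{ij}=-f_{ji}$ and*
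$$\|f_{ij}-p_{ij}K(y_j-y_i)\|\le\frac{\epsilon}{\|y_i-y_j\|}\qquad\text{whenever }\|y_i-y_j\|\ge\epsilon.$$
*A vector field $F$ is* $\epsilon$-logarithmic *if at every $y$ it has the form $F_i(y)=\sum_{j\ne i}f_{ij}$ for such forces.*

**Lemma 3.4** (Approximation). *Let $F$ be $\epsilon$-logarithmic, let $y^{(0)}=z(0)$ be standard Gaussian, let $T=\lceil t/s\rceil$, and consider*
$$y^{(m+1)}=y^{(m)}+sF(y^{(m)})+\sqrt{s\theta}\,g^{(m)}.\tag{3}$$

*(a) Suppose $\theta=0$, $s\le\epsilon^2$ and $s\sup\|F\|\le\epsilon$. For almost every $z(0)$, we have $\max_{m\le T}\|y^{(m)}-z(ms)\|\to0$ as $\epsilon\to0$.*

*(b) There are universal constants $a$ and $M_0$ with the following property. Let $M\ge\max\{n,t,M_0\}$ and set*
$$\omega=M^{-a},\qquad\theta=\omega^6,\qquad\epsilon=\omega^{20},\qquad s=\epsilon^7.$$
*If $\sup\|F\|\le\epsilon^{-5}$, then $y^{(T)}$ can be coupled with $z\sim\mathcal K_t$ so that $\max_i\|y_i^{(T)}-z_i\|\le1/M$ with probability at least $1-1/M$.*

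*Proof of Theorem 3.1.* After dividing positions by $\sigma$, Algorithm 1 takes the form (3) with $\theta=\nu^2/(h\alpha)$ and
$$f_{ij}=\Big(p_{ij}-\frac{q_{ij}}\alpha\Big)\frac{y_j-y_i}{\sigma^{-2}+r^2},\qquad r=\|y_i-y_j\|.$$
These forces are antisymmetric and bounded by $\sigma$. They differ from $p_{ij}K(y_j-y_i)$ by at most $1/(\alpha r)+1/(\sigma^2r^3)$. Hence they are $\epsilon$-logarithmic whenever $1/\alpha+1/(\sigma\epsilon)^2\le\epsilon$.

For (a), take $\epsilon=2\max\{\sigma^{-1/2},1/\alpha\}$ and apply Lemmas 3.2 and 3.4(a). For (b), apply Lemma 3.4(b) with $M=\max\{n,t,1/\delta,M_0\}$, and choose $\sigma=\alpha=\epsilon^{-3}$, $h=\epsilon^4$ and $\nu=\sqrt{\epsilon\theta}$. □

### 3.1 Proof of Lemma 3.2

Fix a partition $\pi$, start (2) from $z(0)\sim\gamma_\pi$, and let $\zeta$ be the time at which the solution leaves $\Omega_\pi$. Put $W=\sum_{\{A,B\}}p(A,B)$. If $W=0$ nothing moves, so assume $W>0$. Let $\pi_{AB}$ be the partition obtained by merging $A$ and $B$. We will show that
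$$\Pr[\zeta>t,\ z(t)\in\cdot\,]=e^{-Wt}\gamma_\pi,\tag{4}$$
$$\Pr[\zeta\in dt,\ z(\zeta-)\in\cdot\,]=\sum_{\{A,B\}}p(A,B)\,e^{-Wt}\,dt\;\gamma_{\pi_{AB}}.\tag{5}$$

The orthogonal complement of $V_{\pi_{AB}}$ in $V_\pi$ is a plane with orthonormal coordinate
$$\xi=\frac{z_A-z_B}{\sqrt{1/|A|+1/|B|}}.$$
Up to an additive constant, the pair $\{A,B\}$ contributes $p(A,B)\log\|\xi\|$ to $E_\pi$. Its contribution to $b_\pi$ is therefore the vector $-p(A,B)K(\xi)$ in this plane. In two dimensions $K$ has zero divergence away from the origin, and $\langle\xi,K(\xi)\rangle=1$. So on $\Omega_\pi$,
$$\operatorname{div}b_\pi=0,\qquad\frac{d}{dt}\frac{\|z\|^2}2=-W.\tag{6}$$
In particular $\zeta<\infty$.

**Before the collision.** Run the flow backward from any point of $\Omega_\pi$. Then $E_\pi$ increases, and $\|z\|$ stays bounded on bounded time intervals by (6). Every term of $E_\pi$ is thus bounded above while their sum is bounded below, so every term is bounded below. Hence the backward solution exists for all time.

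It follows that the time-$t$ map is a bijection from $\{\zeta>t\}$ onto $\Omega_\pi$. By (6) it preserves volume, and the preimage of $z$ has squared norm $\|z\|^2+2Wt$. It therefore carries the density $e^{-\|z\|^2/2}$ to $e^{-Wt}e^{-\|z\|^2/2}$. This is (4).

**At the collision.** Since $1/\|\xi\|$ is locally integrable in the plane, (4) gives
$$\mathbb E\int_0^\zeta\|\dot z\|\,dt=\frac1W\int\|b_\pi\|\,d\gamma_\pi<\infty.$$
So $z(\zeta-)$ exists almost surely. Let $\varphi(t,z)$ be smooth and compactly supported. The fundamental theorem of calculus, (4), and an integration by parts in $t$ give
$$\begin{aligned}\mathbb E\,\varphi(\zeta,z(\zeta-))&=\int\varphi(0,\cdot)\,d\gamma_\pi+\int_0^\infty e^{-Wt}\int\big(\partial_t\varphi+\langle b_\pi,\nabla\varphi\rangle\big)\,d\gamma_\pi\,dt\\&=\int_0^\infty e^{-Wt}\int\big(W\varphi+\langle b_\pi,\nabla\varphi\rangle\big)\,d\gamma_\pi\,dt.\end{aligned}\tag{7}$$

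Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$, let $\psi$ be a test function, and let $\bar\psi(r)$ be its average over the circle of radius $r$. In polar coordinates,
$$-\mathbb E\langle K(\xi),\nabla\psi(\xi)\rangle=-\int_0^\infty\bar\psi'(r)e^{-r^2/2}\,dr=\psi(0)-\mathbb E\,\psi(\xi).$$
Apply this to each pair $\{A,B\}$, holding the component in $V_{\pi_{AB}}$ fixed. We obtain
$$\int\langle b_\pi,\nabla\varphi\rangle\,d\gamma_\pi=\sum_{\{A,B\}}p(A,B)\Big(\int\varphi\,d\gamma_{\pi_{AB}}-\int\varphi\,d\gamma_\pi\Big).$$
Substituting into (7) cancels the term $W\varphi$ and proves (5).

By (5), almost surely exactly one pair of blocks collides at time $\zeta$. This time is exponential with rate $W$, and independently the pair is $\{A,B\}$ with probability $p(A,B)/W$. Given both, the new configuration has law $\gamma_{\pi_{AB}}$. Induction on the number of blocks, together with (4), gives the stated laws.

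Finally, consider a pair with $p(A,B)=0$. The set $\{z_A=z_B\}$ has codimension two in $\Omega_\pi$, so the trajectories passing through it form a null set. □

### 3.2 Proof of Lemma 3.4

We must show that a clump stays together even though the forces inside it are unknown. Call a sequence of configurations *$(\epsilon,\kappa)$-admissible* if $s\le\epsilon^2$, each step has norm at most $\epsilon$, and
$$y_i^{(m+1)}-y_i^{(m)}=s\sum_{j\ne i}f_{ij}^{(m)}+\beta_i^{(m+1)}-\beta_i^{(m)}.$$
Here the $f^{(m)}_{ij}$ are $\epsilon$-logarithmic forces at $y^{(m)}$, and the perturbation satisfies $\|\beta^{(m)}-\beta^{(l)}\|\le\kappa\sqrt{s|m-l|}$ for all $l,m$. Each step counts as time $s$.

The *spread* of a set $A$ is $(\sum_{i\in A}\|y_i-\bar y_A\|^2)^{1/2}$, where $\bar y_A$ is its centroid. We call $A$ *$w$-connected* if the pairs in $A$ with $p_{ij}\ge w$ connect it. We call $A$ *$R$-isolated* if its points are at distance at least $R$ from all other points.

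**Lemma 3.5** (Cohesion). *Let $w,R\in(0,1]$ and $\Lambda=C_0n^8/w$, where $C_0$ is a large universal constant. Consider an $(\epsilon,1/\Lambda)$-admissible sequence and a $w$-connected set $A$ of initial spread at most $D$, where $\Lambda\epsilon\le D\le R/\Lambda$. Up to and including the first step at which $A$ is not $R$-isolated, its spread is at most $2D$, and from time $\Lambda D^2$ on it is at most $4\Lambda\epsilon$.*

We prove Lemma 3.5 in Appendix A.1 and Lemma 3.4(b) in Appendix A.2.

*Proof of Lemma 3.4(a).* Fix $z(0)$ for which the almost sure statements of Lemma 3.2 hold. Every block of the sticky flow is $w$-connected, where $w$ is the smallest positive affinity. We argue by induction over the finitely many collisions.

Suppose the iterates converge to the flow at a time $t_0$ that is zero or a collision time. Let $\pi$ be the partition just after $t_0$, and let $\zeta$ be the next collision time. On a compact interval $[t_0,t_1]$ with $t_1<\zeta$, the blocks of the flow stay $4R$ apart for some $R>0$. As long as they stay $R$ apart in the iterates, their spreads tend to zero uniformly by Lemma 3.5. Forces within a block cancel in its centroid, so
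$$\Pi_\pi y^{(m+1)}-\Pi_\pi y^{(m)}=s\big(b_\pi(\Pi_\pi y^{(m)})+o(1)\big).$$
Gronwall's inequality shows that the blocks do stay $R$ apart, and that the iterates converge uniformly on $[t_0,t_1]$.

To cross the collision, let $\pi'$ be the partition just after $\zeta$. Its blocks are $4R'$ apart at time $\zeta$ for some $R'>0$. Given a small $D>0$, choose $t_1$ close enough to $\zeta$ that $\zeta-t_1\le D$ and $\|z(t')-z(\zeta)\|\le D/2$ on $[t_1,\zeta]$. For small $\epsilon$, the iterate at time $t_1$ is within $D$ of $z(\zeta)$. While the blocks of $\pi'$ are $R'$-isolated, their spreads stay below $2D$ by Lemma 3.5, and their centroids move with speed at most $2n/R'$. So they remain isolated, and the iterates remain within $O(D)$ of $z(\zeta)$ until time $\zeta$. The implied constant depends only on $n$ and $R'$. Letting $D\to0$ completes the induction. □

### 3.3 Other Neighbor Embeddings

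Exaggeration was used only to suppress repulsion at long range. Consider instead any update of the form
$$y_i\leftarrow y_i+h\sum_{j\ne i}\Big(p_{ij}\frac{y_j-y_i}{1+\|y_i-y_j\|^2}+e_{ij}\Big)+\nu g_i,\qquad e_{ij}=-e_{ji},\quad\|e_{ij}\|\le\frac B{1+\|y_i-y_j\|^2}.$$
This includes full-batch gradient descent on the objectives of LargeVis (Tang et al., 2016) and UMAP (McInnes et al., 2018), with the Student kernel and the usual regularization of the repulsion at distance zero.

After rescaling with $s=h/\sigma^2$, the extra force at distance $r$ is at most $\min\{\sigma B,B/(\sigma r^2)\}$. For large $\sigma$, Lemma 3.4(a) applies with $\epsilon=\sigma^{-1/3}$ and $h\le1$. Lemma 3.4(b) applies with $M\ge B$, $\sigma=\epsilon^{-3}$ and $h=\epsilon$. Thus Theorem 3.1 and its consequences below hold for these methods *with no exaggeration*.

## 4 Partial and Full Visualization via t-SNE

Recall that $\mathrm{cut}(\mathcal C)=p(\mathcal C,[n]\setminus\mathcal C)$ and $\mathrm{conn}(\mathcal C)=\min_{\emptyset\ne S\subsetneq\mathcal C}p(S,\mathcal C\setminus S)$. For a singleton we set $\mathrm{conn}=\infty$.

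**Theorem 4.1.** *Let $t>0$ and $\delta\in(0,1)$. Run Algorithm 1 with the parameters of Theorem 3.1(b) for accuracy $\delta/(10n^2)$.*

*(i) Any given set $\mathcal C$ is visible in the output with probability at least*
$$e^{-t\,\mathrm{cut}(\mathcal C)}\big(1-n^2e^{-t\,\mathrm{conn}(\mathcal C)}\big)-\delta.$$

*(ii) The output is a full visualization of any given partition $\mathcal C_1,\dots,\mathcal C_k$ with probability at least*
$$e^{-\frac t2\sum_\ell\mathrm{cut}(\mathcal C_\ell)}\big(1-n^2e^{-t\min_\ell\mathrm{conn}(\mathcal C_\ell)}\big)-\delta.$$

Theorem 1.4 follows for large $n$ by taking $t=3\log n/\mathrm{conn}$, where $\mathrm{conn}$ is the smallest connectivity involved. The number of iterations is polynomial in $n$ and $1/\mathrm{conn}$.

*Proof.* Let $\delta'=\delta/(10n^2)$. In a sample from $\mathcal K_t$, all blocks are more than $6\delta'$ apart except with probability $9n^3\delta'^2$. If the coupling of Theorem 3.1(b) also succeeds, then in $y^{(T)}/\sigma$ distances within blocks are at most $2\delta'$ and distances between blocks exceed $4\delta'$. So with probability at least $1-\delta$, the output is a full visualization of $\pi(t)$.

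A set $\mathcal C$ is a block of $\pi(t)$ exactly when no clock on its boundary has rung and the clocks inside it have connected it. These two events are independent, and the first has probability $e^{-t\,\mathrm{cut}(\mathcal C)}$.

For the second we use a standard estimate from network reliability. While $\mathcal C$ has $j\ge2$ components, they merge at total rate at least $j\,\mathrm{conn}(\mathcal C)/2$. The connection time is therefore dominated by a sum of independent exponentials with these rates, for $j=2,\dots,|\mathcal C|$. That sum is distributed as the second largest of $|\mathcal C|$ independent exponentials of rate $\mathrm{conn}(\mathcal C)/2$. It exceeds $t$ with probability at most $\binom{|\mathcal C|}2e^{-t\,\mathrm{conn}(\mathcal C)}$.

This proves (i). For (ii), the clocks between clusters have total rate $\frac12\sum_\ell\mathrm{cut}(\mathcal C_\ell)$, and we take a union bound over the clusters. □

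**Remark.** *As a condition for $\mathcal C$ to form a clump, ours is sharp up to the logarithm. At every time, $\mathcal C$ is a block with probability at most $e^{-t\,\mathrm{cut}}(1-e^{-t\,\mathrm{conn}})\le\mathrm{conn}/(\mathrm{cut}+\mathrm{conn})$.*

*The exact law also predicts false clusters. For the uniform affinities of an $n$-cycle and $t=2n\log n$, each clock is still silent with probability $1/n$. With probability tending to $1/(2e)$ the limiting picture then shows exactly two clusters, cut out of the cycle at uniformly random places.*

We next recall the data model of Arora et al. (2018), without its bound on cluster sizes. Data are *$\gamma$-spherical and $\gamma$-well-separated* if there are numbers $b_\ell>0$ such that:

- squared distances within $\mathcal C_\ell$ are at least $b_\ell/(1+\gamma)$;
- each point of $\mathcal C_\ell$ has at least $0.51|\mathcal C_\ell|$ other points of $\mathcal C_\ell$ within squared distance $b_\ell$;
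- squared distances from $\mathcal C_\ell$ to other clusters are at least $(1+\gamma\log n)b_\ell$.

**Corollary 4.2.** *Let the data be $\gamma$-spherical and $\gamma$-well-separated with $k\ll n/\log n$ clusters, and let $\tau_i^2=\frac\gamma4\min_{j\ne i}\|x_i-x_j\|^2$. With parameters depending only on $n$, Algorithm 1 outputs a full visualization in $\mathrm{poly}(n)$ iterations with probability at least $0.99$.*

The proof is in Appendix B.1. The whole trajectory carries further information.

**Corollary 4.3.** *Suppose the affinity graph is connected, and fix a minimum cut. In the limit of Theorem 3.1(a), followed by $t\to\infty$, some iterate is a full visualization of this cut with probability at least $\binom n2^{-1}$.*

*Proof.* Karger (1993) proved that the last two blocks of the contraction process form any given minimum cut with at least this probability. By Lemma 3.2 they stay apart for a time interval of positive length. Now apply the uniform convergence in Theorem 3.1(a). □

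### 4.1 Separation from the Power Method

Let $L$ be the Laplacian of the affinities, so that $\langle y,Ly\rangle=\sum_{i<j}p_{ij}\|y_i-y_j\|^2$. The linearization of early exaggeration is the power method
$$y^{(m)}=(I-\eta L)^my^{(0)},\qquad0<\eta\le1/\|L\|_2.\tag{8}$$

**Theorem 4.4.** *Let $\mathcal C_1$ and $\mathcal C_2$ be two runs of $n/2$ unit-spaced points on a line, separated by a gap $\Delta$. Take $\tau_i=1$, and suppose that*
$$\frac{\log^8n}n\le e^{-\Delta^2/2}\le\frac1{\log^2n}.$$

*(i) With suitable parameters, Algorithm 1 outputs a full visualization in $\mathrm{poly}(n)$ iterations with probability $1-o(1)$.*

*(ii) For every $\eta$ as in (8), with probability $1-o(1)$ over a Gaussian initialization, no iterate of (8) is a full visualization. Neither is any embedding whose coordinates lie in the span of the bottom $\lceil\log^3n\rceil$ eigenvectors of $L$.*

The proof is in Appendix B.2. Linear diffusion closes the gap before it can contract a segment. The nonlinear dynamics contracts each segment before any clock across the gap rings.

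## 5 Conclusion

Early exaggeration has two solvable limits. From a narrow start it is the power method, governed by eigenvalues. From a wide start it is random contraction, governed by cuts. The second limit is special to the plane: the second identity in (6) forces an attraction of magnitude $1/r$, and this field is divergence-free only in dimension two.

Three questions remain open. Do polynomial bounds hold without jitter? What happens at intermediate initial scales? And how does the process change under constant exaggeration, when repulsion can break a clump apart?

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.5

Put $c=D^2/(16n)$. For a configuration $x=(x_i)_{i\in A}$ with centroid zero, define
$$G(x)=\max_\pi\big(\|\Pi_\pi x\|^2-c(|\pi|-1)\big),$$
where $\pi$ ranges over the partitions of $A$ and $|\pi|$ is the number of blocks. Then
$$\max\{0,\|x\|^2-D^2/16\}\le G(x)\le\|x\|^2.\tag{9}$$
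A maximizing partition minimizes the penalized $k$-means cost $\|x-\Pi_\pi x\|^2+c|\pi|$.

**Claim A.1.** *Let $S\ne S'$ be blocks of a maximizing partition, with centroids $\mu$ and $\mu'$. For all $i\in S$ and $j\in S'$,*
$$\langle\mu-\mu',x_i-x_j\rangle\ge c/n^2.$$

*Proof.* If $|S|\ge2$, moving $i$ to $S'$ changes the cost by
$$\frac{|S'|}{|S'|+1}\|x_i-\mu'\|^2-\frac{|S|}{|S|-1}\|x_i-\mu\|^2,$$
which must be nonnegative. Hence $\|x_i-\mu\|^2\le(1-1/n)\|x_i-\mu'\|^2$, and this is trivially true when $|S|=1$. It follows that
$$\|x_i-\mu'\|^2-\|x_i-\mu\|^2\ge\frac{\|x_i-\mu'\|^2}n\ge\frac{\|\mu-\mu'\|^2}{4n}.$$
Adding the symmetric inequality for $j$ gives $\langle\mu-\mu',x_i-x_j\rangle\ge\|\mu-\mu'\|^2/(4n)$.

Merging $S$ and $S'$ saves the penalty $c$ and raises the $k$-means cost by at most $\frac n4\|\mu-\mu'\|^2$. Therefore $\|\mu-\mu'\|^2\ge4c/n$, and the claim follows. □

*Proof of Lemma 3.5.* Consider a stage of $J=\lceil500n^3D^2/(ws)\rceil$ steps. Since $s\le D^2$, it lasts at most $1000n^3D^2/w$. We show that the spread is at most $2D$ during the stage and at most $D/2$ at its end.

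Let $x^{(m)}$ be $y^{(m)}-\beta^{(m)}+\beta^{(0)}$, restricted to $A$ and centered. Put $d=D/(10^4n^3)$. For large $C_0$ we have $\epsilon\le d$, and $\|\beta^{(m)}-\beta^{(0)}\|\le d$ throughout the stage. We prove by induction that
$$G(x^{(m+1)})\le\max\Big\{0,\ G(x^{(m)})-\frac{sw}{500n^3}\Big\}.\tag{10}$$

By the earlier steps $G(x^{(m)})\le D^2$, so (9) and the bound on the step size give $\|x^{(m+1)}\|\le2D$. Let $\pi$ be a maximizer for $x^{(m+1)}$. If it has one block, then $G(x^{(m+1)})=0$. Otherwise let $\mu_i$ be the centroid in $x^{(m+1)}$ of the block containing $i$. Using $\pi$ as a competitor for $x^{(m)}$, and using $\sum_i\mu_i=0$, we get
$$G(x^{(m+1)})-G(x^{(m)})\le2\langle\Pi_\pi x^{(m+1)},x^{(m+1)}-x^{(m)}\rangle=2s\Big(\sum_{\{i,j\}\subseteq A}\langle\mu_i-\mu_j,f_{ij}^{(m)}\rangle+\sum_{i\in A,\,j\notin A}\langle\mu_i,f_{ij}^{(m)}\rangle\Big).$$

Pairs in the same block of $\pi$ contribute nothing. For a pair in different blocks, $\|\mu_i-\mu_j\|\le4D$, and $y_i^{(m)}-y_j^{(m)}$ is within $4d$ of $x_i^{(m+1)}-x_j^{(m+1)}$. Claim A.1 then gives
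$$\langle\mu_i-\mu_j,\,y_i^{(m)}-y_j^{(m)}\rangle\ge\frac{D^2}{32n^3},\qquad\epsilon\le\frac D{128n^3}\le\|y_i^{(m)}-y_j^{(m)}\|\le5D.$$
By Definition 3.3, this pair contributes at most $-p_{ij}/(800n^3)+512n^3\epsilon$. At least one such pair has $p_{ij}\ge w$.

If $A$ is $R$-isolated at step $m$, the second sum is at most $4n^2D/R$. Since $\epsilon$ and $D/R$ are both at most $1/\Lambda$, the expression in parentheses is at most $-w/(1000n^3)$. This proves (10).

Thus $G\le D^2$ during the stage and $G=0$ at its end. By (9), the spread is at most $2D$ throughout and at most $D/4+d\le D/2$ at the end.

Repeat the argument with $D/2,D/4,\dots$ until the value lies in $[\Lambda\epsilon,2\Lambda\epsilon)$, and then keep repeating it with that value. The halving stages take total time at most $\Lambda D^2$. □

### A.2 Proof of Lemma 3.4(b)

In this section the exponents in $M^{O(1)}$ are universal and do not depend on $a$. For large $a$, such factors are therefore negligible against any fixed positive power of $\omega$. Set
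$$w=R=\omega,\qquad\rho=\omega^6,\qquad\Lambda=C_0n^8/w\le\omega^{-2}.$$
Lengths of time intervals are rounded to multiples of $s$.

**A solvable reference process.** Let $\Phi_s$ be the time-$s$ map of the sticky flow. Set $Z^{(0)}=y^{(0)}$ and
$$Z^{(m+1)}=\Phi_s(Z^{(m)})+\sqrt{s\theta}\,\Pi_{\pi_{m+1}}g^{(m)},$$
where $\pi_{m+1}$ is the partition reached by $\Phi_s(Z^{(m)})$.

Multiplying a configuration by $\sqrt v$ slows the sticky flow by a factor $v$. Let $v_m=1+ms\theta$, which lies in $[1,2]$. By Lemma 3.2 and induction, $Z^{(m)}/\sqrt{v_m}$ has law $\gamma_{\pi_m}$ given the partitions so far. The same holds at intermediate times of each flow step. Moreover $\pi_m$ has the law of the contraction process at time $\sum_{l<m}s/v_l$.

For $m=T$ this time is within $s+(t+1)^2\theta$ of $t$, and the total clock rate is at most one. So $Z^{(T)}$ can be coupled to lie within $M^{-2}$ of a sample of $\mathcal K_t$, except with probability $M^{-2}$. It remains to compare $y$ with $Z$.

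**Claim A.2.** *With probability $1-O(M^{-2})$, the following hold up to step $T$.*

1. *Over any interval of length $\Delta$, the sums of $\sqrt{s\theta}\,g^{(m)}$ and of $\sqrt{s\theta}\,\Pi_{\pi_{m+1}}g^{(m)}$ have norm at most $M^2\sqrt{\theta\Delta}$.*
2. *Over any interval of length $\Delta\in[s,1]$, the reference path, including its intermediate positions, moves by at most $M^{O(1)}\Delta^{1/3}$.*
3. *At step $0$ no two blocks are within distance $R$, and at every step at most one pair of blocks is.*
4. *If blocks $A,B$ of $\pi_m$ are within distance $\rho$ at step $m$, then $p(A,B)>n^2w$.*

*Proof.* Each coordinate of the sums in item 1 has conditionally Gaussian, centered increments of variance at most $s\theta$. The subgaussian tail bound and a union bound give item 1.

For item 2, the Gaussian marginals give $\mathbb E\|Z_A-Z_B\|^{-3/2}=O(n^{3/4})$ for distinct blocks at every time. By Markov's inequality, the time integral of $\|b_\pi\|^{3/2}$ along the path is $M^{O(1)}$, except with probability $M^{-2}$. Hölder's inequality bounds the drift, and item 1 bounds the noise.

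For item 3, consider a fixed step. Some pair of blocks is within distance $r$ with probability at most $M^{O(1)}r^2$. Two distinct pairs are both within distance $r$ with probability at most $M^{O(1)}r^4$, because the second pair contains a block outside the first. The first bound handles step $0$.

Apply the second bound with $r=2R$ on a time grid of spacing $R^{7/2}$. The total failure probability is $M^{O(1)}R^{1/2}$. Between grid times, points move by at most $M^{O(1)}R^{7/6}\le R/2$. Earlier partitions are finer, so two pairs within distance $R$ at any step would give two pairs within distance $2R$ at the preceding grid time.

For item 4, assume items 1–3. Suppose that $p(A,B)\le n^2w$ and that $A,B$ are within distance $\rho$ at step $m$. Consider the preceding window of length $\Delta=\rho^2/\sqrt\omega$. By item 2, points of $A$ and $B$ are within distance $R$ of each other throughout it. By item 3, the window does not reach time zero. It also contains no merger, since just before one there would be two close pairs. All other pairs of blocks stay at least $R/2$ apart.

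While $A$ and $B$ are at least $\rho/2$ apart, their relative drift is $O(n^2w/\rho+1/R)$. Over any part of the window in which this holds, their distance changes by at most
$$O\big(\Delta(n^2w/\rho+1/R)+M^2\sqrt{\theta\Delta}\big)<\rho.$$
It cannot fall from above $2\rho$ to $\rho$, so it is at most $2\rho$ at every step of the window.

The expected total time during which some pair of blocks is within distance $2\rho$ is at most $M^{O(1)}\rho^2$. By Markov's inequality, such a window exists with probability at most $M^{O(1)}\rho^2/\Delta=M^{O(1)}\sqrt\omega$. □

On this event $Z$ is $(\epsilon,1/\Lambda)$-admissible. To see this, write the sticky flow in terms of pair forces. Between different blocks use $p_{ij}K(z_j-z_i)$. Within a block $A$ use $f_{ij}=(e_j-e_i)/|A|$, where $e_i$ is the total force on $i$ from outside $A$. These forces are antisymmetric and sum to (2).

Average them over one step, and call the resulting total force $\bar F^{(m)}$, so that $\Phi_s(Z^{(m)})=Z^{(m)}+s\bar F^{(m)}$. During a step points move by at most $M^{O(1)}s^{1/3}\ll\epsilon^2$. By (1), the averaged forces are $\epsilon$-logarithmic at $Z^{(m)}$. Item 1 bounds the perturbation.

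**Merging early.** Let $\pi'_m$ be the partition into components formed by the pairs of points that have been within distance $\rho$ in $Z$ at some step up to $m$. Write $\Pi'_m$ for its projection. On the event of Claim A.2, it has the following properties.

- The partition $\pi'_0$ consists of singletons. Also $\pi_{m+1}$ refines $\pi'_m$, because steps are much shorter than $\rho$.
- Distinct blocks of $\pi'_m$ are more than $\rho$ apart in $Z^{(m)}$.
- Each change of $\pi'$ merges exactly two blocks, by item 3. They are joined by an affinity of at least $w$, by item 4. Hence all blocks are $w$-connected.
- At such a merger, the resulting blocks are more than $R$ apart, by item 3. By item 2 they remain at least $R/2$ apart for a further time $2\omega^9$, so no other merger occurs in that time.

**A hidden control.** Define $\tilde y^{(0)}=y^{(0)}$ and
$$\tilde y^{(m+1)}=\tilde y^{(m)}+sF(\tilde y^{(m)})+u_m+\sqrt{s\theta}\,g^{(m)},\qquad u_m=s\,\Pi'_m\big(\bar F^{(m)}-F(\tilde y^{(m)})\big).$$
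The control $u_m$ is switched off permanently if it would make $\sum_{l\le m}\|u_l\|^2$ exceed the budget $\omega s\theta$.

The process $\tilde y$ is (3) driven by the shifted noise $g^{(m)}+u_m/\sqrt{s\theta}$. Each shift is determined by $y^{(0)}$ and the earlier noise. By the chain rule, the KL divergence of the shifted noise from independent Gaussian noise is at most $\omega/2$. By Pinsker's inequality, the laws of $\tilde y$ and $y$ are within total variation distance $\sqrt\omega$.

Now assume the event of Claim A.2. Item 1, the budget and the Cauchy–Schwarz inequality show that $\tilde y$ is $(\epsilon,1/\Lambda)$-admissible. Call a block of $\pi'_m$ *young* if a merger created it less than time $\omega^9$ ago. We show by induction on $m$ that:

(I) the control has not been switched off, and $\Pi'_m\tilde y^{(m)}=\Pi'_mZ^{(m)}$;

(II) in both $\tilde y^{(m)}$ and $Z^{(m)}$, a young block has spread at most $4n\rho$, and every other block has spread at most $8\Lambda\epsilon$.

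Both statements hold at step $0$. Assume them up to step $m$. Let $e=\max_i\|\tilde y_i^{(m)}-Z_i^{(m)}\|$, and let $r$ be the least distance in $Z^{(m)}$ between distinct blocks of $\pi'_m$. There are two cases:

- If there is a young block, then $e\le8n\rho$ and $r\ge R/2$.
- Otherwise, $e\le16\Lambda\epsilon$ and $r\ge\rho$.

In both cases $e\le r/4$, so the blocks are $r/2$-isolated in $\tilde y^{(m)}$ as well. The projection $\Pi'_m$ cancels all forces within blocks. By (1),
$$\|u_m\|\le sM^{O(1)}\Big(\frac e{r^2}+\frac\epsilon r\Big)\le sM^{O(1)}\omega^4.$$
Hence $\sum_{l\le m}\|u_l\|^2\le sM^{O(1)}\omega^8\le\omega s\theta$, and the control stays on.

Because $\pi_{m+1}$ refines $\pi'_m$, the noise terms of the two processes have the same projection under $\Pi'_m$. Therefore $\Pi'_m\tilde y^{(m+1)}=\Pi'_mZ^{(m+1)}$. This gives (I), since $\pi'_{m+1}$ is at least as coarse as $\pi'_m$.

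For (II), a new block is the union of two blocks that are not young. Their centroids agree in the two processes and are within $\rho+16\Lambda\epsilon$ of each other. So the new block starts with spread at most $D=2n\rho$ in both processes. While it is young, apply Lemma 3.5 with this $D$ and isolation $R/4$. Its spread stays below $4n\rho$, and is at most $4\Lambda\epsilon$ after time $\Lambda D^2\le\omega^9$. From then on, apply Lemma 3.5 with $D=4\Lambda\epsilon$ and isolation $\rho/2$. Both applications use isolation only up to step $m$, so (II) holds at step $m+1$.

Thus $\max_i\|\tilde y_i^{(T)}-Z_i^{(T)}\|\le8n\rho\le M^{-2}$ with probability $1-O(M^{-2})$. Combining the couplings of $y$ with $\tilde y$, of $\tilde y$ with $Z$, and of $Z^{(T)}$ with $\mathcal K_t$ proves the lemma. □

## B Proofs for Section 4

### B.1 Proof of Corollary 4.2

We bound the affinities as in Lemma 3.4 of Arora et al. (2018). Fix $i\in\mathcal C_\ell$, and let $f_i$ be the value that $p_{j|i}$ would take at squared distance $b_\ell$. We have $\frac{\gamma b_\ell}{2(1+\gamma)}\le2\tau_i^2\le\frac{\gamma b_\ell}2$. It follows that:

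- $p_{j|i}\le e^2f_i$ for all $j\in\mathcal C_\ell\setminus\{i\}$;
- $p_{j|i}\ge f_i$ for at least $0.51|\mathcal C_\ell|$ of these $j$;
- $p_{j|i}\le f_i/n^2$ for all $j\notin\mathcal C_\ell$.

Since the $p_{j|i}$ sum to one, $1/(9|\mathcal C_\ell|)\le f_i\le2/|\mathcal C_\ell|$. Hence
$$\sum_\ell\mathrm{cut}(\mathcal C_\ell)\le\frac1n\sum_i\frac{f_i}n\le\frac{2k}{n^2}.$$

In any bipartition of $\mathcal C_\ell$, a point $i$ on the smaller side has $p_{j|i}\ge f_i$ for at least $0.01|\mathcal C_\ell|$ points $j$ on the other side. Thus $\mathrm{conn}(\mathcal C_\ell)\ge1/(1800n)$. Apply Theorem 4.1(ii) with $\delta=10^{-3}$ and $t=Cn\log n$ for a large constant $C$. □

### B.2 Proof of Theorem 4.4

Every normalizer in the definition of $p_{j|i}$ is $\Theta(1)$, so $p_{ij}=\Theta(e^{-|x_i-x_j|^2/2}/n)$. Hence
$$\mathrm{conn}(\mathcal C_\ell)=\Omega(1/n),\qquad\mathrm{cut}(\mathcal C_1)=\Theta(e^{-\Delta^2/2}/n).$$
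Part (i) follows from Theorem 4.1(ii) with $t=Cn\log n$ and $\delta=1/n$.

For part (ii), let $\Gamma=\mathrm{cut}(\mathcal C_1)/n=\Omega(\log^8n/n^3)$, and let $\chi=(\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2})/\sqrt n$. Visibility is invariant under translation and scaling. We may therefore center all configurations and take the initialization to have unit variance.

**Two necessary conditions.** Suppose $y$ is a full visualization. Let $i\in\mathcal C_1$ and $j\in\mathcal C_2$ be a closest pair between the clusters, at distance $D>0$. Then $\mathcal C_1$ lies within $D/2$ of $y_i$, and $\mathcal C_2$ lies within $D/2$ of $y_j$. All points are within $D$ of the midpoint, so $\|y\|^2\le nD^2$.

A point of $\mathcal C_1$ is within $D/2$ of $y_i$ and at distance at least $D$ from $y_j$. So it lies at most $D/8$ beyond $y_i$ in the direction of $y_j$. The symmetric statement holds for $\mathcal C_2$, so the two centroids are at least $3D/4$ apart. Also $\langle y,Ly\rangle\ge\mathrm{cut}(\mathcal C_1)D^2$. We conclude that
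$$\langle y,Ly\rangle\ge\Gamma\|y\|^2\qquad\text{and}\qquad\|\chi^\top y\|\ge\tfrac38\|y\|.\tag{11}$$

**Small eigenvalues.** Number the points from left to right, so that $p_{ij}=O(e^{-(i-j)^2/2}/n)$. By the Cauchy–Schwarz inequality, $L\preceq O(1/n)L_{\rm path}$, where $L_{\rm path}$ is the Laplacian of the path on $n$ vertices. Its eigenvalues are $2-2\cos(\pi j/n)$. So the first $J=\lceil\log^3n\rceil$ nonzero eigenvalues of $L$ are $O(J^2/n^3)=O(\Gamma/\log^2n)$. The first condition in (11) now proves the statement about eigenvectors.

Let $m_0=\lceil20\log n/(\eta\Gamma)\rceil$. Up to step $m_0$, these $J$ modes are multiplied by $1-o(1)$. With probability $1-o(1)$ we therefore have $\|y^{(0)}\|^2\le3n$ and $\|y^{(m)}\|^2\ge J$ for all $m\le m_0$.

**Late iterates.** By step $m_0$, every mode with eigenvalue at least $\Gamma/2$ has been multiplied by at most $n^{-10}$. The Rayleigh quotient of $y^{(m_0)}$ is thus at most $\Gamma/2+O(n^{-19})<\Gamma$. It cannot increase afterward, because the multiplier $1-\eta\lambda$ is nonnegative and decreasing in the eigenvalue $\lambda$. The first condition in (11) fails for all $m\ge m_0$.

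**Early iterates.** We have $\|\eta L(I-\eta L)^m\|_2\le\min\{\eta\|L\|_2,\,1/(m+1)\}$. Summing the increments of $\chi^\top y^{(m)}$ gives
$$\mathbb E\max_{m\le m_0}\|\chi^\top y^{(m)}\|\le\sqrt2\Big(1+\sum_{m<m_0}\min\Big\{\eta\|L\|_2,\frac1{m+1}\Big\}\Big)=O(\log n).$$
By Markov's inequality, this maximum is less than $\frac38\sqrt J$ with probability $1-o(1)$. The second condition in (11) then fails for all $m\le m_0$. □
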